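# The Exact Law of Return Predictability under Non-Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much predictability survives when predictors are numerous and their coefficients drift? Existing theory gives the optimal error up to constant factors, which in high dimensions leaves even the sign of the out-of-sample $R^2$ undecided. We determine this error exactly in the linear model. For Gaussian predictors with covariate shift and serial dependence, the optimal forecast errors obey a variational formula. When the signal is dense, its relative error is of order one over the dimension, whatever the drift. The formula yields the minimax frontier between complexity and drift. We then show that the optimum can be reached without a model of the drift. One forecaster matches an oracle that knows the entire coefficient path up to rotation, provided the total variation of the path is small relative to the horizon and the dimension. This condition is sharp when the two are equal. The best linear smoother and training window in hindsight can capture a vanishing fraction of this forecaster's $R^2$.

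**Keywords:** Non-stationarity, Model complexity, Return prediction, Random matrices, Minimax risk, Empirical Bayes

## 1 Introduction

Does non-stationarity destroy the virtue of complexity? With fixed coefficients, well-regularized return forecasts improve as predictors are added (Kelly, Malamud and Zhou, 2024). Capponi, Huang, Sidaoui, Wang and Zou (2025) identify an opposing force: large models need long windows, and long windows contain stale data. They bound the error of each pair of model class and window, and they select a pair that matches the best bound up to logarithmic factors.

This leaves the size of the effect open. In return prediction, estimation error is typically a fixed fraction of the signal, so a guarantee that loses a factor of two may not beat a forecast of zero. It is also unclear how much of the tradeoff comes from the data and how much from the decision to use a window. We therefore ask:

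> *What is the best achievable forecast under drift, and can it be achieved without knowing the drift?*

We answer both questions in the high-dimensional linear model in which the virtue of complexity was established.

Our first result is an exact law for the optimal error (Theorem 1). It allows arbitrary drift, covariate shift and serially dependent predictors. Capponi et al. list temporal dependence as their first open direction. When the drift is stationary in law, the result becomes a Kolmogorov–Szegő formula for regression, under which exchangeable predictors have *increasing* returns to complexity. For adversarial drift, it gives the minimax error under joint budgets on complexity and drift (Theorem 2).

Our second result is that adaptation is asymptotically free (Theorem 3). The benchmark is an oracle that knows the date and size of every change, and the similarity between every two regimes. We match it with leading constant one, under only a moment condition on the predictors. When the horizon is proportional to the dimension, the sole requirement on the bounded path is that its average movement per date tends to zero. For slower drift and independent Gaussian predictors, one kernel ridge regression per date suffices (Theorem 4).

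This benchmark is much stronger than the best window. On some paths, every rolling-window linear smoother earns an $R^2$ of at most $o(1)$, while our forecaster attains the population $R^2$.

Section 2 gives the model, Section 3 the law, and Section 4 the adaptive procedures. Section 5 compares them with window selection, and Section 6 concludes. Proofs are in the appendices.

### 1.1 Related Literature

Window selection is studied by Pesaran and Timmermann (2007), Mazzetto and Upfal (2023), Huang and Wang (2023) and Han, Huang and Wang (2024). Brock and Nagler (2026) refine the drift term for weighted estimators. Demidovich and Richtárik (2026) find the minimax error of drifting regression up to constant and conditioning factors. Coqueret and Laguerre (2025) and Song and Ding (2026) analyze ridge regression under specific forms of drift. These papers either evaluate a given estimator or establish optimality up to a factor.

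Exact limits for fixed coefficients appear in Dobriban and Wager (2018) and Chen, Kelly and Malamud (2025). Dicker (2016) proves that adaptive ridge regression is asymptotically minimax over spheres, which is the static precursor of Theorems 2 and 3.

Theorem 1 belongs to the family of deterministic approximations for log-determinants (Verdú and Shamai, 1999; Hachem, Loubaton and Najim, 2007). Its first-order condition is an operator-valued equation of the type in Rashidi Far et al. (2008). Vakili and Hassibi (2008) apply random matrix methods to Riccati recursions. Our bound concerns sequential forecast errors, and its relative accuracy is uniform in the horizon and the drift. The proof adapts the interpolation method of Barbier and Macris (2019). Theorem 2 follows the least-favorable-prior approach of Pinsker (1980) and Franke (1985).

Estimating a covariance across related problems is the empirical Bayes idea of Efron and Morris (1972). Theorem 4 uses a moment estimator in the style of Haseman and Elston (1972) and the randomized rounding of Impagliazzo et al. (2022).

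**Notation.** Let $[T]=\{1,\dots,T\}$ and $\operatorname{avg}_t=T^{-1}\sum_{t\in[T]}$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms, $\langle A,B\rangle=\operatorname{tr}A^\top B$, and $\circ$ is the entrywise product. Integrals and convolutions over frequencies use the measure $d\omega/2\pi$ on $[-\pi,\pi]$. We write $[z]_M$ for $z$ clipped to $[-M,M]$, and
$$\ell(z)=z-1-\log z .$$
The symbols $\lesssim$ and $O(\cdot)$ hide constants whose dependence is specified in each section.

## 2 Framework for Prediction with Drifting Coefficients

Returns follow
$$y_t=\langle x_t,\beta_t\rangle+\varepsilon_t,\qquad t\in[T],$$
where $x_t,\beta_t\in\mathbb R^p$ and the $\varepsilon_t$ are i.i.d. $N(0,\sigma^2)$. The predictor sequence, the coefficient path and the noise are mutually independent. A forecaster $f$ computes $f_t$ from $x_1,\dots,x_t$ and $y_1,\dots,y_{t-1}$, possibly with independent randomization. Its risk and out-of-sample $R^2$ are
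$$L_t(f)=\mathbb E(y_t-f_t)^2,\qquad R^2(f)=1-\frac{\sum_tL_t(f)}{\sum_t\mathbb Ey_t^2}.$$

Stack the path as $\beta\in\mathbb R^{Tp}$. Let $X$ be the $T\times Tp$ matrix whose row $t$ contains $x_t^\top$ in block $t$ and zeros elsewhere. Put
$$C=\mathbb E\beta\beta^\top,\qquad K=\mathbb E[yy^\top\mid X]=\sigma^2I+XCX^\top .$$
The best forecast that is linear in past returns, and its conditional error, are
$$\hat y_t=K_{t,<t}K_{<t,<t}^{-1}y_{<t},\qquad v_t=\min\{h^\top Kh:\ h_t=1,\ h_s=0\text{ for }s>t\}.\tag{1}$$
Moreover $\det K=\prod_tv_t$. If $\beta\sim N(0,C)$, then $\hat y_t$ is optimal among all forecasts. Thus $\mathcal L_t=\mathbb Ev_t$ is the minimax risk over all coefficient processes with second moment $C$.

We often divide the predictors into $J$ groups $x_t^j\in\mathbb R^{p_j}$, such as linear terms and successive layers of nonlinear features. The *grouped model* has blocks $C_{st}=\bigoplus_jG_j(s,t)I_{p_j}/p_j$. We call $G_j$ the *time kernel* of group $j$. In this model,
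$$K=\sigma^2I+\sum_jG_j\circ\Xi_j,\qquad \Xi_j(s,t)=\langle x_s^j,x_t^j\rangle/p_j.\tag{2}$$

## 3 The Exact Nonstationarity-Complexity Law

### 3.1 Formal Characterization of the Optimal Error

**Assumption 1 (Dependent Gaussian predictors).** The predictors are jointly centered Gaussian, with $\Gamma_{st}=\mathbb Ex_sx_t^\top$ and $\Sigma_t=\Gamma_{tt}\succ0$. For every $s$,
$$\sum_t\|\Sigma_s^{-1/2}\Gamma_{st}\Sigma_t^{-1/2}\|\le\gamma,\qquad \operatorname{tr}(\Sigma_sC_{ss})\le\theta^2 .$$

Constants in this section depend only on $\gamma$ and $\theta/\sigma$. Define
$$\kappa=\sigma^{-2}\max_t\|\Sigma_t^{1/2}C_{tt}\Sigma_t^{1/2}\|,$$
the largest signal-to-noise ratio carried by one direction. In the grouped model with $\Sigma_t=I$, we have $\kappa\lesssim1/\min_jp_j$. For a $T\times T$ matrix $B$, let $\mathcal E(B)=\mathbb EX^\top BX$, which has blocks $B_{st}\Gamma_{st}$.

**Theorem 1 (Exact law).** *Let Assumption 1 hold with $\kappa<1/(4\gamma)$, and define*
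$$\Phi=\min_{B\succ0}\Big\{\operatorname{tr}\ell(\sigma^2B)+\log\det\big(I+C\,\mathcal E(B)\big)\Big\}.\tag{3}$$
*Then, for all $T$, $p$ and $C$,*
$$\sum_{t=1}^T\log\frac{\mathcal L_t}{\sigma^2}=\big(1+O(\kappa)\big)\,\Phi .$$

*Proof.* See Appendix A.1. ∎

The matrix $B^{-1}$ acts as an effective noise covariance: whatever remains unlearned about some coefficients obscures the others. Taking $B=I/\sigma^2$ shows that $\Phi\le T\theta^2/\sigma^2$. Hence the *total* error is $O(1)$ when $T\lesssim1/\kappa$. Applying the theorem at two horizons then determines the average log risk over any long subperiod.

**Corollary 1 (Kolmogorov–Szegő formula for regression).** *In the grouped model, let the predictors be independent stationary Gaussian series with unit variance and spectral density $g_j$ in group $j$. Let $G_j$ be a stationary kernel with spectral density $S_j$. Suppose all autocovariances are absolutely summable and $\kappa<1/(4\gamma)$. Then $\mathcal L_\infty=\lim_t\mathcal L_t$ satisfies*
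$$\log\frac{\mathcal L_\infty}{\sigma^2}=\big(1+O(\kappa)\big)\inf_{b}\Big\{\int\ell(\sigma^2b)+\sum_jp_j\int\log\Big(1+\frac{S_j\cdot(b*g_j)}{p_j}\Big)\Big\},$$
*where $b$ ranges over positive even functions. For serially independent predictors, $b$ may be taken to be a constant $1/w$.*

*Proof.* See Appendix A.2. ∎

The next two examples have one group and $x_t$ i.i.d. $N(0,I_p)$.

**Example 1 (Mean-reverting coefficients).** Let $G(s,t)=\theta^2e^{-c|s-t|/p}$. Rescaling frequencies by $p$ gives, as $p\to\infty$,
$$\log\frac{\mathcal L_\infty}{\sigma^2}\to\min_{w>0}\Big\{\ell(\sigma^2/w)+\sqrt{c^2+2c\theta^2/w}-c\Big\}.$$
Complexity and drift enter only through $c$, the number of predictors divided by the mean-reversion time.

**Example 2 (Increasing returns to complexity).** Let $\int S=\theta^2>0$, and suppose only a fraction $q$ of the predictors is used. For linear forecasts, the others add white noise of variance $(1-q)\theta^2$. Rearranging Corollary 1, the best long-run $R^2$ of a linear forecast satisfies
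$$-\log\big(1-R^2(q)\big)=\max_{w>0}\Big\{q\,p\int\ell\Big(1+\frac{S}{pw}\Big)-\ell\Big(\frac{\sigma^2+\theta^2}{w}\Big)\Big\}+O(1/p).$$
The leading term is a maximum of increasing affine functions of $q$. It is therefore increasing and convex for every drift spectrum.

### 3.2 The Frontier under Adversarial Drift

Let $x_t$ be i.i.d. $N(0,I_p)$ and $\eta>0$. Consider all deterministic paths with
$$\sum_{t,j}\frac{\|\beta_t^j\|^2}{\theta_j^2}\le T,\qquad\sum_{t=0}^{T}\|\beta_{t+1}-\beta_t\|^2\le T\eta^2,\qquad \beta_0=\beta_{T+1}=0 .$$
The first constraint is a time-averaged norm bound for a kernel class whose eigenvalue $\theta_j^2$ has multiplicity $p_j$. The second is a drift budget. Let $\mathcal M_T=\inf_f\sup_\beta\operatorname{avg}_tL_t(f)$, and define
$$\mathcal I(w)=\sup_{S_j\ge0}\Big\{\sum_jp_j\int\log\Big(1+\frac{S_j}{p_jw}\Big):\ \sum_j\int\frac{S_j}{\theta_j^2}\le1,\ \ \sum_j\int4\sin^2(\omega/2)S_j\le\eta^2\Big\}.$$

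**Theorem 2 (Minimax frontier).** *Put $\theta=\max_j\theta_j$ and $\kappa=\max_j\theta_j^2/(p_j\sigma^2)$, and suppose $\kappa<1/4$. As $T\to\infty$, every limit point of $\log(\mathcal M_T/\sigma^2)$ equals*
$$\big(1+O(\kappa)\big)\min_{w>0}\big\{\ell(\sigma^2/w)+\mathcal I(w)\big\}.$$

*Proof.* See Appendix A.3. ∎

The accuracy is uniform in $\eta$ and $J$, so the theorem covers both consistent and inconsistent regimes. By Lagrange duality, the maximizing spectra are
$$S_j(\omega)=p_j\Big(\frac1{\lambda_1\theta_j^{-2}+4\lambda_2\sin^2(\omega/2)}-w\Big)_+ .$$
Their support is an ellipse in the plane of complexity $1/\theta_j$ and drift speed $2\sin(\omega/2)$.

## 4 Adaptive Forecasting by Learning the Time Kernel

The forecast (1) requires $C$. We now remove this knowledge and allow non-Gaussian predictors.

Fix any path $b_1,\dots,b_T\in\mathbb R^p$ with $\|b_t\|\le\theta$, and let
$$V=\sum_{t<T}\|b_{t+1}-b_t\|,\qquad G_j(s,t)=\langle b_s^j,b_t^j\rangle .$$
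The coefficients are $\beta_t^j=U_jb_t^j$, where the $U_j$ are independent uniformly random orthogonal matrices that do not change over time. This expresses that no direction within a group is known to be special, and it places no restriction on the dynamics. The second moments are those of the grouped model. Corollary 2 below removes the rotation.

The *oracle* knows the whole path $b$. It predicts $\mu_t=\mathbb E[y_t\mid X,y_{<t}]$, which does not depend on future predictors. Its risk $L_t^*$ is a lower bound for every forecaster at every date.

**Assumption 2 (Effective dimension).** There are $d\in[1,\min_jp_j]$ and a nonincreasing sequence $\rho\ge0$ with $\sum_{h\ge0}\rho(h)\le\gamma$ such that, for all $j,s,t$,
$$\mathbb E\,\Xi_j(s,t)^2\le\rho(|s-t|)^2+1/d .$$

The predictors may be dependent nonlinear features with changing distributions. Constants in this section depend only on $J$, $\gamma$ and $\theta/\sigma$. Put
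$$n=\min\{T,d\},\qquad\zeta=\frac{1+V/\theta}{n}.$$

### 4.1 Averaging over Time Kernels

Each candidate describes a sequence of regimes that share a few common components. For an integer $m\in[1,n^{1/5}]$, let
$$k=\lfloor n/m^4\rfloor,\qquad r=\lceil m^2T/d\rceil.$$
Fix a $(\theta/m)$-net of the radius-$\theta$ ball in $\mathbb R^{r}\times\mathbb R$, contained in that ball and with at most $(3m)^{r+1}$ points. A candidate in $\mathcal G_m$ partitions $[T]$ into at most $k$ intervals, with $a(t)$ the interval containing $t$. It assigns a net point $(u_{ja},z_{ja})$ to each group and interval, and sets
$$G_j'(s,t)=\langle u_{j,a(s)},u_{j,a(t)}\rangle+z_{j,a(s)}^2\mathbf 1\{a(s)=a(t)\}.$$
Its forecast is given by (1) and (2) with $G'$ in place of $G$.

To *aggregate forecasts $f^i$ at level $M$* means to average the $[f_t^i]_M$ with weights proportional to
$$\exp\Big(-\frac1{8M^2}\sum_{s<t}\big([f^i_s]_M-[y_s]_M\big)^2\Big).$$
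For each $m$, we aggregate $\mathcal G_m$ at level $\sigma m^{1/4}$. We then aggregate the results over $m$ at level $\sigma T^{1/5}$, and call the output $\hat f$. It uses $\sigma,\theta,d$ and $T$, but not $V$.

### 4.2 Performance Guarantees

**Theorem 3 (Adaptation is free).** *Let Assumption 2 hold. For every path with $\zeta\le1$,*
$$0\le\operatorname{avg}_t\big[L_t(\hat f)-L_t^*\big]\lesssim\sigma^2\zeta^{1/10},\qquad 0\le\operatorname{avg}_t\big[\mathcal L_t-L_t^*\big]\lesssim\sigma^2\zeta^{1/5}.$$

*Proof.* See Appendix B.2. ∎

Every summand is nonnegative. So if $\zeta\to0$, the forecaster is asymptotically optimal at all but a vanishing fraction of dates. When $T\asymp d$, the path may have $o(T)$ breaks of full size.

Call a forecaster *invariant* if its forecasts are unchanged when each group of predictors is rotated by a fixed orthogonal matrix. Examples are ridge regression with group penalties and any window, isotropic Kalman filters, and selection among these by validation loss.

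**Corollary 2 (Every deterministic path).** *Let the predictors be centered Gaussian with $\Gamma_{st}=\bigoplus_j\Gamma_j(s,t)I_{p_j}$, where $\Gamma_j(t,t)=1$ and $|\Gamma_j(s,t)|\le\rho(|s-t|)$ for $\rho$ as in Assumption 2. Take $d=\min_jp_j/2\ge1$. For every deterministic path $\beta=b$ with $\zeta\le1$, and $\Phi$ computed from its time kernels,*
$$\operatorname{avg}_t\log\frac{L_t(\hat f)}{\sigma^2}=\frac\Phi T+O(\zeta^{1/10}).$$
*For every invariant forecaster, even one chosen with knowledge of $b$, the same average is at least $\Phi/T-O(\zeta^{1/5})$.*

**Proposition 1 (The threshold is sharp).** *Let $J=1$, $T=p=d\ge4$ and $x_t$ be i.i.d. $N(0,I_p)$. For every integer $\tau\in[1,T/2]$ and every forecaster $f$, some path with $\zeta\le3/\tau$ has $\operatorname{avg}_t[L_t(f)-L_t^*]\gtrsim\sigma^2/\tau$.*

*Proofs.* See Appendix B.3. ∎

### 4.3 One Regression per Date

The classes $\mathcal G_m$ are exponentially large. For slower drift, the time kernel can be estimated directly.

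1. Split $[T]$ into $k=\lfloor p^{1/12}\rfloor$ consecutive blocks $I_a$ whose lengths differ by at most one. For completed blocks, compute
$$\hat G_j(a,a')=\frac1{|I_a||I_{a'}|}\sum_{s\in I_a,\ t\in I_{a'},\ s\ne t}y_sy_t\langle x_s^j,x_t^j\rangle .$$
2. Round each entry to the grid $\sigma^2k^{-2}(\mathbb Z+\vartheta)$, where $\vartheta$ is drawn once, uniformly from $[0,1]$. Add $\sigma^2/k$ to the diagonal.
3. Give each date the kernel entries of the preceding block, using zeros in the first block. Forecast by (1) and (2), clipped at $M=\sqrt{2(\sigma^2+\theta^2)\log p}$. Predict zero if the matrix is singular.

**Theorem 4 (Polynomial-time adaptation).** *Let $x_t$ be i.i.d. $N(0,I_p)$ with $p\ge2$ and $p\le c_0\min\{T,p_1,\dots,p_J\}$. Put $\xi=(1+V/\theta)p^{-1/12}$ and suppose $\xi\log p\le1$. The forecaster $\tilde f$ above satisfies*
$$\operatorname{avg}_t\big[L_t(\tilde f)-L_t^*\big]\lesssim\sigma^2(\xi\log p)^{1/3},$$
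*where the constant may also depend on $c_0$. This holds with or without the random rotation.*

*Proof.* See Appendix B.4. ∎

## 5 Comparison with Choosing a Model and a Window

Take the model of Section 4 with $J=1$ and $x_t$ i.i.d. $N(0,I_p)$. A *$k$-window smoother* is a forecast $\sum_{s=t-k}^{t-1}a_sy_s$ whose weights depend on $x_{t-k},\dots,x_t$ and treat the $k$ training points symmetrically. This includes ridge regression on any subset of predictors, kernel ridge regression with any kernel, and nearest neighbors.

**Proposition 2 (The cost of a window).** *Every $k$-window smoother $f$ satisfies*
$$\mathbb Ey_t^2-L_t(f)\le\frac{\big(\sum_{s=t-k}^{t-1}G(s,t)\big)^2}{kp\sigma^2},$$
*whereas*
$$\mathbb Ey_t^2-L_t^*\ge\frac{\sum_{s<t}G(s,t)^2}{\|G_{<t,<t}\|+(p+1)(\sigma^2+\theta^2)} .$$

*Proof.* See Appendix C. ∎

In both examples below, $p\to\infty$ and $\zeta\to0$. The smoother and window may be chosen anew at every date to minimize the true risk.

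**Example 3 (Recurring regimes).** Let $T=\lceil p^{3/2}\rceil$, and let a vector of norm $\theta$ change sign every $\tau=\lceil p^{3/4}\rceil$ dates. A window sum is at most $\theta^2\min\{k,\tau\}$ in absolute value. Hence the best smoother and window earn $R^2=O(p^{-1/4})$. The second bound tends to $\theta^2$ when $t/p\to\infty$. By Theorem 3,
$$R^2(\hat f)\to\theta^2/(\sigma^2+\theta^2),$$
which is the population $R^2$.

**Example 4 (Fading regimes).** Fix $N\ge2$ regimes of length $\tau=\lfloor p/\sqrt N\rfloor$. Let $G=\theta^2(1+|a-a'|)^{-1/2}$ between regimes $a$ and $a'$, a positive semidefinite kernel by Pólya's criterion. Since $G(s,t)\le\theta^2\sqrt{\tau/|s-t|}$, every window gains $O(\sigma^2\tau/p)$. On the other hand, $\|G\|\le4\theta^2p$, and in regime $a$ we have $\sum_{s<t}G(s,t)^2\ge\theta^4\tau\log((a+1)/2)$. The best window therefore captures at most an $O(1/\log N)$ fraction of $R^2(\hat f)$, although similarity declines monotonically with age.

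## 6 Conclusions

Formula (3) measures the unavoidable cost of drift. For dense signals with no preferred direction, ignorance of the drift adds nothing to that cost when $\zeta\to0$. Committing to a window can add almost all of the attainable predictability.

These conclusions require more structure than the model-free bounds of Capponi et al. Returns are linear in the features, the noise is Gaussian, and the predictors are exogenous, which excludes lagged returns. Known sparsity could improve on the invariant benchmark. We have not optimized the exponents in Section 4. Whether a polynomial-time forecaster covers the whole range $\zeta\to0$ remains open.

# Appendix

By rescaling, we take $\sigma=1$ throughout.

## A Proofs for Section 3

We use two standard results.

- If a Gaussian vector has covariance at most $\gamma I$, then $\operatorname{Var}g\le\gamma\mathbb E\|\nabla g\|^2$ and $\operatorname{Ent}(g^2)\le2\gamma\mathbb E\|\nabla g\|^2$. These are the Poincaré and log-Sobolev inequalities (Boucheron et al., 2013, Chapters 3 and 5).
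- For a separately continuous convex-concave function on two convex sets, one of them compact, infimum and supremum commute (Sion, 1958).

### A.1 Proof of Theorem 1

Replacing $(x_t,\beta_t)$ by $(\Sigma_t^{-1/2}x_t,\Sigma_t^{1/2}\beta_t)$, assume $\Sigma_t=I$. The joint covariance of the predictors is then at most $\gamma I$. By continuity, assume $C\succ0$. Put
$$F=\mathbb E\log\det K,\qquad\bar w=1+3\gamma\theta^2.$$

**Step 1: preliminary bounds.** The adjoint of $\mathcal E$ is $\mathcal E^*(A)=\mathbb EXAX^\top$, with entries $\langle A_{st},\Gamma_{st}\rangle$. Both maps preserve the semidefinite order, and $\mathcal E(I)=I$. Since $|\langle C_{st},\Gamma_{st}\rangle|\le\theta^2\|\Gamma_{st}\|$, we have $\mathcal E^*(C)\preceq\gamma\theta^2I$.

The objective in (3) is coercive. A minimizer $B_*$ satisfies
$$B_*^{-1}=I+\mathcal E^*\big((C^{-1}+\mathcal E(B_*))^{-1}\big)\preceq\bar wI.$$
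Together with Jensen's inequality, this gives
$$F\le\log\det(I+C)\le\bar w\log\det(I+C/\bar w)\le\bar w\Phi.\tag{A.1}$$

**Step 2: an interpolating family.** For $u\in[0,1]$, $N\succeq I$ and $H\succeq0$, let $Y=\sqrt uX$, $\Lambda=C^{-1}+H$, and
$$\mathbf M=\begin{pmatrix}N&Y\\-Y^\top&\Lambda\end{pmatrix},\qquad\mathbf M^{-1}=\begin{pmatrix}P&-W^\top\\W&Q\end{pmatrix}.$$
Explicitly,
$$P=(N+Y\Lambda^{-1}Y^\top)^{-1},\qquad Q=(\Lambda+Y^\top N^{-1}Y)^{-1},\qquad W=QY^\top N^{-1}.$$
Define $\varphi(u,N,H)=\mathbb E\log\det\mathbf M+\log\det C$. Then
$$\varphi(1,I,0)=F,\qquad\varphi(0,N,H)=\log\det N+\log\det(I+CH),$$
and $\nabla_N\varphi=\mathbb EP$, $\nabla_H\varphi=\mathbb EQ$.

Perturbing $Y$ in a direction $D$ gives $d\log\det\mathbf M=2\operatorname{tr}(DW)$ and
$$dP=-PDW-(PDW)^\top,\qquad dQ=-WDQ-(WDQ)^\top,\qquad dW=QD^\top P-WDW.$$
Let $X'$ be an independent copy of $X$. Gaussian integration by parts yields
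$$\partial_u\varphi=u^{-1/2}\mathbb E\operatorname{tr}(XW)=\mathbb E\langle Q,\mathcal E(P)\rangle-\mathbb E\operatorname{tr}(X'WX'W).\tag{A.2}$$
Define the error $e=\partial_u\varphi-\langle\mathbb EQ,\mathcal E(\mathbb EP)\rangle$.

**Step 3: the error is small.** Let $W_{st}\in\mathbb R^p$ be block $s$ of column $t$ of $W$, and put $d_t=(N^{-1}-P)_{tt}$. We have $P\preceq I$, $Q\preceq C$, $W^\top Q^{-1}W=N^{-1}-P$, and $WW^\top\preceq QY^\top N^{-1}YQ\preceq Q$. Hence
$$\|Q_{st}\|\le\kappa,\qquad\|W_{st}\|^2\le\kappa d_t,\qquad\sum_t\|W_{st}\|^2\le\operatorname{tr}Q_{ss}.$$
With $Z=N^{-1/2}Y\Lambda^{-1}Y^\top N^{-1/2}$, we also have
$$\sum_td_t\le\operatorname{tr}\big[Z(I+Z)^{-1}\big]\le\log\det(I+Z)\le\log\det K.$$
The last expectation in (A.2) equals $\mathbb E\sum_{s,t}W_{st}^\top\Gamma_{st}W_{ts}$. Its absolute value is at most
$$\kappa\,\mathbb E\sum_{s,t}\|\Gamma_{st}\|\sqrt{d_sd_t}\le\gamma\kappa F.$$

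The rest of $e$ is $\sum_{s,t}\operatorname{Cov}(P_{st},\langle Q_{st},\Gamma_{st}\rangle)$. If row $r$ of $D$ contains $\delta_r^\top$ in block $r$ and zeros elsewhere, then
$$(PDW)_{st}=\sum_rP_{sr}\langle\delta_r,W_{rt}\rangle,\qquad\langle(WDQ)_{st},\Gamma_{st}\rangle=\sum_r\langle\delta_r,Q_{rt}\Gamma_{st}^\top W_{sr}\rangle .$$
The Poincaré inequality therefore gives
$$\operatorname{Var}P_{st}\le2\gamma\kappa\,\mathbb E(d_s+d_t),$$
$$\operatorname{Var}\langle Q_{st},\Gamma_{st}\rangle\le2\gamma\kappa^2\|\Gamma_{st}\|^2\,\mathbb E(\operatorname{tr}Q_{ss}+\operatorname{tr}Q_{tt}).$$
Summing by Cauchy–Schwarz with weights $\|\Gamma_{st}\|$,
$$|e|\le\gamma\kappa F+4\gamma^2\kappa^{3/2}\sqrt{F\,\mathbb E\operatorname{tr}Q}.\tag{A.3}$$

**Step 4: two paths.** Starting from $(N,H)=(I,0)$ at $u=1$, solve $N'=-A$ and $H'=-\mathcal E(B)$ backward, under either of the rules

- (i) $B=B_*$ and $A=\mathcal E^*(\mathbb EQ)$;
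- (ii) $B=\mathbb EP$ and $A=B^{-1}-I$.

In both cases $A$ and $B$ are positive semidefinite and locally Lipschitz in $(N,H)$. Picard iteration thus stays in $\{N\succeq I,H\succeq0\}$. In (i), $A\preceq\gamma\theta^2I$. In (ii), convexity of the matrix inverse gives $B^{-1}\preceq\mathbb E[P^{-1}]\preceq N+\gamma\theta^2I$, so Grönwall's inequality gives $\|N-I\|\le2\gamma\theta^2$. Both solutions therefore exist on $[0,1]$ and have $I/\bar w\preceq B\preceq I$.

It follows that $H(u)\succeq(1-u)I/\bar w$, and
$$\int_0^1\mathbb E\operatorname{tr}Q\,du\le\int_0^1\operatorname{tr}\Big(C^{-1}+\frac{1-u}{\bar w}I\Big)^{-1}du=\bar w\log\det(I+C/\bar w).$$
By (A.1), (A.3) and $\kappa\le\theta^2$, we obtain $\int_0^1|e|\,du\lesssim\kappa\Phi$.

Along either path, the total derivative of $\varphi$ is $e-\langle A,B\rangle$. Hence
$$F=\log\det N(0)+\log\det\big(I+CH(0)\big)-\int_0^1\langle A,B\rangle\,du+O(\kappa\Phi).$$
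In (i), $H(0)=\mathcal E(B_*)$ and the integral equals $\langle N(0)-I,B_*\rangle$. Since $\log\det N-\langle N-I,B\rangle\le\operatorname{tr}\ell(B)$, we get $F\le\Phi+O(\kappa\Phi)$.

In (ii), $N(0)=\int_0^1B^{-1}du$, $H(0)=\int_0^1\mathcal E(B)\,du$ and $\langle A,B\rangle=T-\operatorname{tr}B$. Concavity of $\log\det$ gives
$$F\ge\int_0^1\big\{\operatorname{tr}\ell(B)+\log\det(I+C\mathcal E(B))\big\}\,du-O(\kappa\Phi).\tag{A.4}$$
The integrand is at least $\Phi$. Therefore $F=(1+O(\kappa))\Phi$.

**Step 5: from $\mathbb E\log v_t$ to $\log\mathbb Ev_t$.** Write $v=v_t=\|h\|^2+\|C^{1/2}X^\top h\|^2$ at the minimizer in (1). The envelope theorem gives $\nabla_{x_s}v=2h_s(CX^\top h)_s$. Since $1\le\|h\|^2\le v$, it follows that $\|\nabla v\|^2\le4\kappa v(v-1)$. For $0<\lambda\le1$, the log-Sobolev inequality yields
$$\frac{d}{d\lambda}\frac{\log\mathbb Ev^\lambda}{\lambda}=\frac{\operatorname{Ent}(v^\lambda)}{\lambda^2\mathbb Ev^\lambda}\le2\gamma\kappa\,\frac{\mathbb E[(1-1/v)v^\lambda]}{\mathbb Ev^\lambda}.$$
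The last ratio increases with $\lambda$, so it is at most $1-1/\mathbb Ev\le\log\mathbb Ev$. Integrating over $\lambda$,
$$(1-2\gamma\kappa)\log\mathcal L_t\le\mathbb E\log v_t\le\log\mathcal L_t.\tag{A.5}$$
Summing over $t$ and using $\sum_t\mathbb E\log v_t=F$ completes the proof. ∎

### A.2 Proof of Corollary 1

Hold $p$ fixed and let $T\to\infty$. By stationarity, $\mathcal L_t$ is nonincreasing. In view of (A.5), it suffices to evaluate $F/T$.

Periodize every autocovariance $c(h)$ modulo $T$. Its Toeplitz matrix becomes a circulant whose eigenvalues are the spectral density at the Fourier frequencies. The change has trace norm at most $\sum_h|c(h)|\min\{|h|,T\}=o(T)$.

Couple the two models through their covariance square roots. The Powers–Størmer inequality $\|A^{1/2}-A'^{1/2}\|_F^2\le\|A-A'\|_1$ shows that the two versions of $XC^{1/2}$ differ by $o(T)$ in expected squared Frobenius norm. The map $Z\mapsto\log\det(I_T+ZZ^\top)$ is $\sqrt T$-Lipschitz, so $F$ changes by $o(T)$. The parameters $\gamma,\theta,\kappa$ increase by at most $o(1)$.

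In the periodized model, path (ii) is invariant under cyclic shifts, so each $B(u)$ is circulant. Let $\Phi^\circ\ge\Phi$ be the minimum in (3) over circulants. Then (A.4) and $F\le\Phi+O(\kappa\Phi)$ give $F=(1+O(\kappa))\Phi^\circ$.

In the Fourier basis, $\Phi^\circ/T$ is the Riemann-sum version of the stated infimum. In both versions, truncating $b$ to $[1/\bar w,1]$ cannot increase the objective. Indeed $\ell'(b)=1-1/b$, while the derivative of the second term lies in $[0,\gamma\theta^2+o(1)]$. For such $b$, pass between the two problems by step-function extension and by cell averaging. Convexity of $\ell$ and uniform continuity of $S_j$ and $g_j$ show that the infima converge.

If every $g_j=1$, Jensen's inequality allows $b$ to be replaced by its mean. ∎

### A.3 Proof of Theorem 2

Let $\Psi$ be the stated minimum. For any feasible spectra, the objective decreases for $w<1$ and increases for $w>1+\theta^2$. We may thus restrict to $w\in[1,1+\theta^2]$.

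**Upper bound.** Fix $n\ge2$. Let $\mathcal T$ be the compact convex set of tuples of positive semidefinite $n\times n$ Toeplitz kernels with
$$\sum_jG_j(0)/\theta_j^2\le1,\qquad2\sum_j[G_j(0)-G_j(1)]\le\eta^2.$$
Consider bounded filters $h(x_1,\dots,x_n)\in\mathbb R^n$ with $h_n=1$ that are invariant under groupwise rotations. The risk $\mathcal R(h,G)=\mathbb Eh^\top Kh$ is convex in $h$ and affine in $G$. Truncating the minimizer in (1) shows that $\inf_h\mathcal R(h,G)=\mathcal L_n(G)$. By Sion's theorem,
$$\inf_h\max_{G\in\mathcal T}\mathcal R(h,G)=\max_{G\in\mathcal T}\mathcal L_n(G).$$

Apply $h$ to the latest $n$ dates, simulating observations with zero coefficients before date 1. By invariance, the risk at date $t$ is $\mathcal R(h,\cdot)$ evaluated at the Gram matrices of $\beta_{t-n+1},\dots,\beta_t$. Extend the path by zero and sum the nonnegative signal terms over all $t\in\mathbb Z$. The average risk is then at most $\mathcal R(h,G)$, where $G_j(i)=T^{-1}\sum_t\langle\beta^j_{t+i},\beta^j_t\rangle$. This tuple belongs to $\mathcal T$, so $\mathcal M_T\le\max_{\mathcal T}\mathcal L_n$.

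For $G\in\mathcal T$, monotonicity of $\mathcal L_t$ and Theorem 1 with $B=I/w$ give
$$\log\mathcal L_n\le(1+O(\kappa))\Big\{\ell(1/w)+\frac1n\sum_jp_j\log\det\Big(I+\frac{G_j}{p_jw}\Big)\Big\}.$$
The Laplacian of the $n$-vertex path has orthonormal eigenvectors $u_i$ with eigenvalues $4\sin^2(\pi i/2n)$, for $0\le i<n$. Set $S_j(\omega)=u_i^\top G_ju_i$ for $|\omega|\in[\pi i/n,\pi(i+1)/n)$. These spectra are feasible with $\eta^2$ replaced by $\eta^2+2\pi\theta^2/n$. By Hadamard's inequality and rescaling of the spectra, the log-determinant term is at most $(1+2\pi\theta^2/(n\eta^2))\,\mathcal I(w)$. Let $n\to\infty$ and minimize over $w$.

**Lower bound.** The objective is concave in the spectra and convex in $\log w$. Fix $\delta>0$. By Sion's theorem, some feasible spectra have value at least $\Psi-\delta$ for every $w$. The objective is Lipschitz in $L^1$. Symmetrization, Fejér smoothing and slight shrinking therefore give strictly feasible, even trigonometric polynomials with value at least $\Psi-2\delta$.

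Draw $\beta$ from the corresponding stationary Gaussian grouped model. By Corollary 1 and (A.5),
$$\liminf_TF/T\ge(1-O(\kappa))(\Psi-2\delta)_+.$$
By the ergodic theorem, the event $E$ that $\beta$ satisfies both budgets has probability tending to one. With $\mathsf h$ denoting differential entropy,
$$\frac T2\log(2\pi\mathrm e)+\frac F2=\mathsf h(y\mid X)\le\log2+\mathbb P(E)\,\mathsf h(y\mid X,E)+\mathbb P(E^c)\,\mathsf h(y\mid X,E^c).$$
The chain rule and the Gaussian maximum-entropy bound give
$$\mathsf h(y\mid X,E)\le\frac T2\log(2\pi\mathrm e\,\mathcal M_T),\qquad\mathsf h(y\mid X,E^c)\le\frac T2\log\frac{2\pi\mathrm e(1+\theta^2)}{\mathbb P(E^c)}.$$
Thus $\log\mathcal M_T\ge F/T-o(1)$. Let $\delta\to0$. ∎

## B Proofs for Section 4

Let $m=\lfloor\zeta^{-1/5}\rfloor$, with $k$ and $r$ as in Section 4.1. Start a new interval whenever $b_t$ moves farther than $\theta/m$ from its value at the start of the current interval. Let $\bar b_t$ be that starting value. Then $\|b_t-\bar b_t\|\le\theta/m$. The number of intervals is at most $1+mV/\theta\le mn\zeta\le n/m^4$, and hence at most $k$.

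Assumption 2 gives $\mathbb E\,\Xi_j(t,t)^2\lesssim1$. Consequently $\mathbb Ey_t^4\lesssim1$.

### B.1 Three Lemmas

**Lemma 1 (Stability).** *Let $G'_j$ be deterministic positive semidefinite kernels with diagonals $O(1)$. Define $K'$, $\hat y'_t$ and $v'_t$ from them by (1) and (2), and put $\delta=m^{-2}+\mathbb E\|K-K'\|_1/T$. Then*
$$\operatorname{avg}_t\mathbb E\frac{(\mu_t-\hat y_t')^2}{v_t'}\lesssim\delta,\qquad\operatorname{avg}_t\mathbb E\big([\mu_t]_M-[\hat y_t']_M\big)^2\lesssim(M\delta)^{2/3}.$$

*Proof.* We couple the rotated path with a Gaussian path, independently in each group. Let $E$ have $k\le p_j$ orthonormal columns whose span contains all the $\bar b^j_t$. Let $Z$ be $p_j\times p_j$ with i.i.d. $N(0,1/p_j)$ entries. Write the polar decomposition $ZE=O\Pi$, and draw $U$ uniformly among orthogonal matrices with $UE=O$.

The law of $(U,Z)$ is invariant under left rotations. Hence $U$ is uniform, and $(U-Z)b_t^j$ is centered and isotropic. For any $a\in\mathbb R^k$, the Wishart second moment gives
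$$\mathbb E\|(I-\Pi)a\|^2\le\mathbb E\|(I-\Pi^2)a\|^2=(k+1)\|a\|^2/p_j .$$
Splitting $b_t^j$ into $\bar b_t^j$ and the remainder, we get $\mathbb E\|(U-Z)b_t^j\|^2\lesssim k/d+m^{-2}\lesssim m^{-2}$.

Let $\mathsf P_X$ be the law of $y$ given $X$. Replacing $U$ by $Z$ turns it into $N(0,K)$. By convexity of relative entropy, $\mathrm{KL}(\mathsf P_X\|N(0,K))$ is at most half the conditional mean squared distance between the two signal vectors. Isotropy then gives
$$\mathbb E\,\mathrm{KL}(\mathsf P_X\|N(0,K))\lesssim T/m^2.$$

Since $\mathsf P_X$ has second moment $K$,
$$\mathrm{KL}(\mathsf P_X\|N(0,K'))=\mathrm{KL}(\mathsf P_X\|N(0,K))+\mathrm{KL}(N(0,K)\|N(0,K')).$$
The last term is at most the symmetrized divergence
$$\tfrac12\langle K-K',K'^{-1}-K^{-1}\rangle\le\tfrac12\|K-K'\|_1.$$
Any law with mean $\mu$ has divergence at least $(\mu-a)^2/(2v)$ from $N(a,v)$. The chain rule now proves the first claim.

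For the second, write $D_t=(\mu_t-\hat y_t')^2/v_t'$. The clipped squared difference is at most $(2M)^{2/3}(D_tv_t')^{2/3}$. Apply Hölder's inequality and $\mathbb Ev_t'^2\le\mathbb EK_{tt}'^2\lesssim1$. ∎

**Lemma 2 (Few kernels suffice).** *We have $\log|\mathcal G_m|\lesssim T/m$, and some $G'\in\mathcal G_m$ satisfies $\mathbb E\|K-K'\|_1\lesssim T/m$.*

*Proof.* The class has at most $(\mathrm eT/k)^k(3m)^{Jk(r+1)}$ members. Since $k\le T/m^4$ and $k(r+1)\le3T/m^2$, the first claim follows.

For a path $c$ in any Euclidean space, $G_j\circ\Xi_j$ is the Gram matrix of the vectors $c_t^j\otimes x_t^j/\sqrt{p_j}$. Also,
$$\|AA^\top-A'A'^\top\|_1\le\|A-A'\|_F(\|A\|_F+\|A'\|_F).$$
So two paths with groupwise norms at most $\theta$ satisfy
$$\mathbb E\|K_c-K_{c'}\|_1\lesssim\Big(T\sum_t\|c_t-c_t'\|^2\Big)^{1/2}.\tag{B.1}$$
In particular, replacing $b$ by $\bar b$ costs $O(T/m)$.

In group $j$, write $\bar b_t^j=u_t+\nu_t$, where $u_t$ is the projection on the top $r$ eigenvectors of $\sum_t\bar b_t^j\bar b_t^{j\top}$. If $r\ge p_j$, take $\nu_t=0$. The Gram matrix of $\nu$ has trace at most $T\theta^2$ and norm at most $T\theta^2/r$. Its squared Frobenius norm is thus at most $T^2\theta^4/r$.

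Delete its entries that join different intervals, and call the deleted part $\Delta$. This replaces $\nu_t$ by $\|\nu_t\|e_{a(t)}$, with orthonormal $e_a$. Since $h\rho(h)\le\gamma$, Assumption 2 gives
$$\mathbb E\|\Delta\circ\Xi_j\|_F^2\le2k\theta^4\sum_hh\rho(h)^2+\frac{T^2\theta^4}{rd}\lesssim\frac T{m^2}.$$
Because $\|\cdot\|_1\le\sqrt T\|\cdot\|_F$, the deletion costs $O(T/m)$. Rounding $(u_t,\|\nu_t\|)$ to the net costs $O(T/m)$ by (B.1) and produces a member of $\mathcal G_m$. ∎

**Lemma 3 (Aggregation).** *The aggregate $f$ of $N$ forecasters at level $M$ satisfies*
$$\operatorname{avg}_t\mathbb E(f_t-\mu_t)^2\lesssim\min_i\operatorname{avg}_t\mathbb E\big([f_t^i]_M-[\mu_t]_M\big)^2+\frac1{M^2}+\frac{M^2\log N}T .$$

*Proof.* Squared loss on $[-M,M]$ is $1/(8M^2)$-exp-concave. For every sequence of clipped outcomes, the aggregate therefore has regret at most $8M^2\log N$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). In expectation, the same bound holds with each outcome replaced by $\tilde\mu_t=\mathbb E[[y_t]_M\mid X,y_{<t}]$. By Jensen's inequality, both $\mathbb E(\mu_t-\tilde\mu_t)^2$ and $\mathbb E(\mu_t-[\mu_t]_M)^2$ are at most $\mathbb E(|y_t|-M)_+^2\lesssim M^{-2}$. The triangle inequality finishes the proof. ∎

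### B.2 Proof of Theorem 3

Every forecaster satisfies $L_t(f)-L_t^*=\mathbb E(f_t-\mu_t)^2$. Apply Lemmas 1–3 with $M=m^{1/4}$. The aggregate of $\mathcal G_m$ has average excess risk of order at most
$$(M/m)^{2/3}+M^{-2}+M^2/m\lesssim m^{-1/2}\lesssim\zeta^{1/10}.$$
Since $\zeta\ge1/n$, this value of $m$ is among those used by $\hat f$. A second application of Lemma 3 multiplies the bound by a constant and adds $O(T^{-2/5})$, which is $O(\zeta^{1/10})$. This proves the first claim.

For the second, put $\delta_t=\mathbb E[(\mu_t-\hat y_t)^2\mid X]/v_t\in[0,1]$. Then $\mathcal L_t-L_t^*=\mathbb Ev_t\delta_t$. Cauchy–Schwarz and Lemma 1 with $G'=G$ give
$$\operatorname{avg}_t\mathbb Ev_t\delta_t\lesssim(\operatorname{avg}_t\mathbb E\delta_t)^{1/2}\lesssim1/m.\qquad∎$$

### B.3 Proofs of Corollary 2 and Proposition 1

In Corollary 2, $\mathbb E\,\Xi_j(s,t)^2\le\Gamma_j(s,t)^2+2/p_j$, so Assumption 2 holds. Assumption 1 holds with $2\gamma$ in place of $\gamma$.

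The law of $X$ is invariant under groupwise rotations. An invariant forecaster therefore has the same risk on $b$ as on its random rotation, and this risk is at least $L_t^*$. The forecaster $\hat f$ is invariant because it uses only the $\Xi_j$ and the returns.

Now combine Theorems 1 and 3, noting that $\log$ is 1-Lipschitz on $[1,\infty)$ and $\kappa\Phi/T\lesssim1/d\le\zeta$. If $\kappa$ is too large for Theorem 1, then $\zeta\gtrsim1$. The claims are then immediate because $\Phi/T$ and $\operatorname{avg}_tL_t(\hat f)$ are $O(1)$. ∎

For Proposition 1, multiply a fixed vector of norm $\theta$ by independent random signs on consecutive blocks of length $\tau$. Then $V\le2\theta T/\tau$, so $\zeta\le3/\tau$.

At the first date of a block, the new sign is independent of all the data. Averaged over the signs, every forecaster has risk at least $1+\theta^2$ there. Proposition 2 gives $L_t^*\le1+\theta^2-c$ for a constant $c>0$ whenever $t-1\ge T/4$. At least $T/(4\tau)$ block starts satisfy this condition, and the excess risk is nonnegative at all other dates. Some sign sequence therefore has average excess risk at least $c/(4\tau)$. ∎

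### B.4 Proof of Theorem 4

The forecaster is invariant, so we may work in the rotated model. Assumption 2 holds with $d=\min_jp_j$ and $\gamma=2$. We may assume that $p$ exceeds a large constant. Here $k=\lfloor p^{1/12}\rfloor$, so $1/k\lesssim\xi$. Also $\zeta\le1$ and $\zeta\lesssim\xi^{12}$.

Let $\bar G_j$ be the $k\times k$ Gram matrix of the block averages of $b^j$. Given the rotation, the vectors $y_sx_s^j$ are independent, with means $\beta_s^j$ and covariances of operator norm $O(1)$. Expanding around these means, with $\tau=T/k$,
$$\mathbb E\big(\hat G_j(a,a')-\bar G_j(a,a')\big)^2\lesssim\frac1\tau+\frac p{\tau^2}\lesssim\frac{k^2}p\le k^{-10}.$$
The random grid rounds two numbers differently with probability at most $k^2$ times their distance. By a union bound, all entries of $\hat G$ and $\bar G$ round identically, except with probability $O(1/k)$.

On that event, $\tilde f_t=[\hat y_t']_M$, where $G'$ is built from $\bar G$ and is deterministic given $\vartheta$. The rounding error has operator norm at most $1/k$. After the diagonal addition, the total change to $\bar G_j$ is therefore positive semidefinite, with diagonal at most $2/k$. Its contribution to $K'$ is positive semidefinite, with expected trace $O(T/k)$.

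Let $c_t$ be the average of $b$ over the preceding block, with $c_t=0$ in the first block. Then $\sum_t\|b_t-c_t\|\le(2V+\theta)\lceil T/k\rceil$, so $\sum_t\|b_t-c_t\|^2\lesssim T\xi$. By (B.1), $\mathbb E\|K-K'\|_1\lesssim T\sqrt\xi$.

Finally, $y_t$ is Gaussian with variance at most $1+\theta^2$, so $\mathbb E(\mu_t-[\mu_t]_M)^2\lesssim1/p$. Lemma 1 now gives
$$\operatorname{avg}_t\mathbb E(\tilde f_t-\mu_t)^2\lesssim(M\sqrt\xi)^{2/3}+M^2/k+1/p\lesssim(\xi\log p)^{1/3}.\qquad∎$$

## C Proof of Proposition 2

Let $\alpha^2=\mathbb E\|a\|^2$, which we may assume is finite. The noise alone gives $\mathbb Ef_t^2\ge\alpha^2$. By (2),
$$\mathbb Ef_ty_t=\sum_{s=t-k}^{t-1}G(s,t)\,\mathbb E[a_s\Xi(s,t)].$$
By symmetry, the expectations on the right are all equal and $\mathbb Ea_s^2=\alpha^2/k$. Since $\mathbb E\,\Xi(s,t)^2=1/p$, their common value is at most $\alpha/\sqrt{kp}$ in absolute value. Hence
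$$\mathbb Ey_t^2-L_t(f)\le\frac{2\alpha}{\sqrt{kp}}\Big|\sum_{s=t-k}^{t-1}G(s,t)\Big|-\alpha^2.$$
Maximizing over $\alpha$ gives the first bound.

For the second, the oracle may use the forecast $\langle x_t,\sum_{s<t}a_sy_sx_s\rangle$ with deterministic weights $a$. Given the rotation, the vectors $y_sx_s$ are independent, with means $\beta_s$ and covariance traces at most $(p+1)(1+\theta^2)$. With $g=G_{<t,t}$, the gain of this forecast over zero is therefore at least
$$2\langle a,g\rangle-\big[\|G_{<t,<t}\|+(p+1)(1+\theta^2)\big]\|a\|^2 .$$
Maximizing over $a$ completes the proof. ∎
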